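# The Cost of Anarchy Can Stay Above 2/(e ln 2) Through Arbitrarily Many Doublings of Peer Pressure

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the opinion model of Semonsen, Griffin, Squicciarini and Rajtmajer, the equilibrium cost of anarchy of a fixed undirected network tends to 1 as peer pressure grows. We ask what can be guaranteed uniformly over networks when agents start from their innate opinions. For every $N$ we construct opinions on an unweighted cycle whose total stress, under every nondecreasing pressure schedule, exceeds $c^*=2/(e\ln2)\approx1.0615$ times the optimum throughout a range of $N$ doublings of the pressure. For unbounded schedules whose increments tend to zero, this is sharp: the largest ratio that can be sustained in late rounds is $c^*(1+\pi^2/(2N^2)+O(N^{-3}))$. At equilibrium, the same expansion holds for every even, convex, $C^1$ penalty that vanishes only at zero. For linear schedules on networks whose stubbornness equals degree, we find the exact ratio that can be sustained over arbitrarily long ranges. It is an explicit maximum for slopes below 2, equals $1+\pi$ at slope 2, and is infinite for larger slopes.

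## I. Introduction

The averaging models of DeGroot [1] and of Friedkin and Johnsen [2] describe agents who repeatedly compromise with their neighbors. Bindel, Kleinberg and Oren [3] treat the second model as a game. They show that on an undirected graph its equilibrium costs at most $9/8$ times the social optimum, and that this is tight. For other convex penalties the tight bound depends on the penalty and is at most 2 [4]. Banihashem et al. [5] extend such bounds to multidimensional opinions. All of these results concern one fixed level of social influence.

Semonsen et al. [6] let peer pressure increase from round to round. They conclude that unbounded pressure brings the cost of anarchy down to 1, and they fit a linearly growing pressure to survey data. Their efficiency statement concerns the limit on a fixed network. It leaves open whether any prescribed increase in pressure makes every network nearly efficient.

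We show that none does, and we determine what an increase in pressure can guarantee. Call a cost ratio *sustained for $N$ doublings* if it holds at every pressure in a range $[R,2^NR]$. Networks are undirected, stubbornness is positive, and agents start from their innate opinions. Pressure is measured in units in which each agent's stubbornness is at least her degree. With $c^*=2/(e\ln 2)$, we prove:

1. For every $N$, a single unweighted cycle sustains a ratio above $c^*$ for $N$ doublings under all nondecreasing schedules (Theorem 4).
2. The largest ratio sustained for $N$ doublings is $c^*(1+\pi^2/(2N^2)+O(N^{-3}))$. This holds at equilibrium for each even, convex, $C^1$ penalty vanishing only at zero (Theorem 6). It also holds in late rounds of the dynamics of [6], if the pressure is unbounded and its increments tend to zero (Theorem 8).
3. For pressure $\eta k$ in round $k$ and stubbornness equal to degree, the ratio that can be sustained over arbitrarily long ranges is determined for every $\eta>0$ (Theorem 11). For $\eta>2$ the ratio diverges even with two agents, although their opinions converge to the optimal consensus.
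4. With $n$ agents and quadratic penalties, the integral of $\log_2$ of the equilibrium ratio against $\log_2$ of the pressure is at most $n-1$, and this is sharp (Theorem 12).

The number $c^*$ already occurs at a single pressure, as the limit of the tight bounds for the penalties $|t|^p$ as $p\to\infty$ (see [4,5]). What is new here is that it can be sustained, and that no larger constant can be sustained at equilibrium, whatever the penalty. Ballotta et al. [7] study the dynamics with stubbornness proportional to degree. They bound the distance to consensus, not the cost ratio.

Several of our tools have precedents. The diagonalization in Section II follows [3]. In selfish routing, the price of anarchy has been studied as a function of demand [8–10]. The idea that bad parameter values cannot be typical appears in [8], and a scaling law between equilibrium and optimum is used in [10]. The upper bound in Theorem 6 is a Sturm-type form of the classical $1/e$ oscillation criterion for delay equations [11].

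Section II sets up the model and Section III constructs the lower bound. Section IV proves the matching upper bounds. Section V treats linear schedules, Section VI treats the number of agents, and Section VII concludes.

## II. Problem Statement and Model

An *instance* consists of a connected graph on $n\ge2$ vertices, symmetric edge weights $w_{ij}>0$, stubbornness values $s_i>0$, and a non-constant vector $\mathbf x^+\in[0,1]^n$ of innate opinions. Let $\mathbf A$ be the weighted adjacency matrix, $\mathbf D=\operatorname{diag}(d_i)$ the degree matrix, $\mathbf L=\mathbf D-\mathbf A$ and $\mathbf S=\operatorname{diag}(s_i)$.

A *schedule* is a positive, nondecreasing, unbounded sequence $\rho_1,\rho_2,\dots$. We start the update rule of [6] at $\mathbf x^{(0)}=\mathbf x^+$:
$$\mathbf x^{(k)}=(\mathbf S+\rho_k\mathbf D)^{-1}\big(\mathbf S\mathbf x^++\rho_k\mathbf A\mathbf x^{(k-1)}\big).\tag{1}$$
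Dividing $\mathbf S$ and all pressures by one constant changes nothing, so we normalize to $s_i\ge d_i$ for all $i$. An instance is *homogeneous* if $s_i=d_i$ for all $i$. A *cycle instance* is a cycle with unit weights and $s_i=2$.

The total stress at pressure $\rho$ is
$$U_\rho(\mathbf x)=(\mathbf x-\mathbf x^+)^T\mathbf S(\mathbf x-\mathbf x^+)+2\rho\,\mathbf x^T\mathbf L\mathbf x,$$
and the Nash equilibrium is $\bar{\mathbf x}(\rho)=(\mathbf S+\rho\mathbf L)^{-1}\mathbf S\mathbf x^+$. The cost of anarchy at equilibrium and in round $k$ are
$$c(\rho)=\frac{U_\rho(\bar{\mathbf x}(\rho))}{\min U_\rho},\qquad c_k=\frac{U_{\rho_k}(\mathbf x^{(k)})}{\min U_{\rho_k}}.$$
For a given schedule, define the *sustained cost*
$$C_N=\limsup_{K\to\infty}\ \sup_{\text{instances}}\ \min\{c_k:\ k\ge K,\ \rho_k\le2^N\rho_K\}.$$
Define $C_N^{\rm hom}$ in the same way over homogeneous instances. Both are nonincreasing in $N$, with limits $C_\infty$ and $C^{\rm hom}_\infty$.

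The matrix $\mathbf S^{-1}\mathbf L$ has an $\mathbf S$-orthonormal eigenbasis $\mathbf v_0,\dots,\mathbf v_{n-1}$ with $\mathbf v_0$ constant. The eigenvalues $\lambda_j$ for $j\ge1$ lie in $(0,2]$, because $\mathbf L\preceq2\mathbf D\preceq2\mathbf S$. Write $\mathbf x^+=\sum_j\xi_j\mathbf v_j$, and call $\mu=\sum_{j\ge1}\xi_j^2\delta_{\lambda_j}$ the *spectral measure* of the instance. Throughout, $z$ stands for $\rho\lambda$, and
$$W(z)=\frac{2z}{1+2z},\qquad Q(z,y)=1+\frac{((1+2z)y-1)^2}{2z}.$$

**Lemma 1.** *If $\mathbf x=\xi_0\mathbf v_0+\sum_{j\ge1}y(\lambda_j)\xi_j\mathbf v_j$, then*
$$U_\rho(\mathbf x)=\int W(z)\,Q(z,y(\lambda))\,d\mu,\qquad \min U_\rho=\int W(z)\,d\mu .$$
*The equilibrium has $y=1/(1+z)$. In a homogeneous instance, $\mathbf x^{(k)}$ has $y=y_k$, where*
$$y_0=1,\qquad y_k=\frac{1+\rho_k(1-\lambda)y_{k-1}}{1+\rho_k}.\tag{2}$$

*Proof.* The form $U_\rho$ is diagonal in the eigenbasis, and $(1-y)^2+2zy^2=W(z)Q(z,y)$. Each term is smallest when $Q=1$. The formulas for $y$ follow by diagonalizing $\bar{\mathbf x}(\rho)$ and, when $\mathbf S=\mathbf D$, Eq. (1). ∎

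Thus $c(\rho)$ is a weighted average of values of
$$q_0(z)=Q\Big(z,\frac1{1+z}\Big)=1+\frac{z}{2(1+z)^2}.$$
This recovers both $c(\rho)\le9/8$ and, for a fixed instance, $c(\rho)\to1$.

**Lemma 2.** *Let $\mu\neq0$ be a finite measure with compact support in $(0,1)$. For all large $n$ there are measures $\mu_n$ on $(0,1)$, each proportional to the spectral measure of a cycle instance, such that $\int\varphi(\rho\lambda)\,d\mu_n\to\int\varphi(\rho\lambda)\,d\mu$ locally uniformly in $\rho>0$ for every continuous $\varphi$.*

*Proof.* The eigenvalues for the $n$-cycle are $1-\cos(2\pi j/n)$. Obtain $\mu_n$ by moving the mass of $\mu$ to the nearest eigenvalue. Mass moves by at most $2\pi/n$, so uniform continuity gives the convergence. Choose a unit eigenvector $\mathbf v_\lambda$ for each atom, and put $\mathbf x^+=\frac12\mathbf 1+\epsilon\sum_\lambda\mu_n(\{\lambda\})^{1/2}\mathbf v_\lambda$. This lies in $[0,1]^n$ for small $\epsilon>0$. ∎

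## III. A Lower Bound for Every Schedule

The spectral density $\lambda^{-\alpha-1}$, with $0<\alpha<1$, gives the equilibrium ratio $(1+\alpha)2^{-\alpha}$ at every pressure. The maximum of this expression is $c^*$. To exceed $c^*$ on a finite range, we use a complex exponent.

For $M>1$ put $\theta=\pi/M$ and
$$\omega=\theta\cot\theta+i\theta,\qquad \gamma(M)=\frac{2}{\ln2}\,\frac{\theta}{\sin\theta}\,e^{-\theta\cot\theta}.$$
Since $\omega=(\theta/\sin\theta)e^{i\theta}$,
$$\omega e^{-\omega}=\tfrac12\gamma(M)\ln2 .\tag{3}$$
We have $\gamma(M)>c^*$, because $\theta/\sin\theta>1>\theta\cot\theta$. Taylor expansion gives
$$\gamma(M)=c^*\Big(1+\frac{\pi^2}{2M^2}+O(M^{-4})\Big).\tag{4}$$

The next lemma is stated generally enough to cover other penalties. We write $f'_+$ for the right derivative.

**Lemma 3.** *Let $f:(0,\infty)\to(0,\infty)$ be concave and nondecreasing, with $f(z)$ and $f(z)/z$ bounded. There is $b\ge10$ with the following property. For all $N\ge0$ and $R>0$, some finite measure $\mu$ with compact support in $(0,2^b/R]$ satisfies*
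$$\int\big(f(z)+zf'_+(z)\big)\,d\mu>\gamma(N+4b)\int f(2z)\,d\mu\qquad\text{for all }\rho\in[R,2^NR].$$
*For $f(z)=z/(1+z)$ one may take $b=10$.*

*Proof.* Let $f_\infty=\lim_{z\to\infty}f(z)$ and $f_0=\lim_{z\to0}f(z)/z$. Both are positive and finite. Put $\chi(z)=f(z)+zf'_+(z)-f(2z)$. By concavity,
$$f(2z)-f(z)\le zf'_+(z)\le2\big(f(z)-f(z/2)\big).$$
Hence $\chi\ge0$, with $\chi=o(1)$ at infinity and $\chi=o(z)$ at zero.

For $\gamma\ge c^*$ let $\kappa(z)=f(2z)-\chi(z)/(\gamma-1)$. We can choose $b\ge10$, independent of $\gamma$, such that
$$\tfrac12f_\infty\le\kappa(z)\le f_\infty\quad(z\ge2^b),\qquad f_0z\le\kappa(z)\le2f_0z\quad(z\le2^{-b}).\tag{5}$$
For $f=z/(1+z)$ we have $f(2z)=W$ and $\chi=(q_0-1)W$. With $b=10$, this gives $\chi\le2^{-11}W$ on both ranges. Since $c^*-1>0.06$, (5) holds.

Now let $M=N+4b$, $\gamma=\gamma(M)$ and $\sigma=\omega/\ln2-1$. Our goal is $\int\kappa(z)\,d\mu<0$. Eq. (3) says that $1+\sigma=\gamma2^\sigma$. Since $\theta\le\pi/40$, the real part $\alpha$ of $\sigma$ lies in $(0.4,0.5)$. Integration by parts gives
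$$(\gamma-1)\int_0^\infty\kappa(z)z^{-\sigma-1}dz=(\gamma2^\sigma-1-\sigma)\int_0^\infty f(z)z^{-\sigma-1}dz=0,$$
and both integrals converge absolutely. Put $m(u)=\operatorname{Im}2^{\sigma u}=2^{\alpha u}\sin\theta u$. Substituting $z=2^{t-u}$ yields
$$\int_{\mathbb R}\kappa(2^{t-u})\,m(u)\,du=0\qquad\text{for all real }t.\tag{6}$$

Fix $t\in[2b,M-2b]$. We claim that the ranges $u<b$ and $u>M-b$ both contribute positively to (6). Since $\theta b\le\pi/4$ and $b\ge10$, every $\beta\ge0.4$ satisfies
$$\frac12\int_0^b2^{\beta v}\sin\theta v\,dv\ \ge\ \frac{\theta b^2}{2\pi}\ >\ \frac{\theta}{(\beta\ln2)^2}\ \ge\ \int_{-\infty}^02^{\beta v}|\sin\theta v|\,dv.\tag{7}$$
For $u<b$, the first part of (5) applies, and (7) with $\beta=\alpha$ proves the claim. For $u=M-v$ with $v<b$, the second part of (5) applies. There the integrand is a positive constant times $2^{(1-\alpha)v}\sin\theta v$ times a factor in $[\frac12,1]$. So (7) with $\beta=1-\alpha$ proves the claim.

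The integral over $[b,M-b]$ is therefore negative, and $m>0$ on this interval. Let $\mu$ be the image of $m(u)\,du$ on $[b,M-b]$ under $\lambda=2^{2b-u}/R$. For $\rho=2^{t-2b}R$ we have $z=2^{t-u}$, and $\rho$ ranges over $[R,2^NR]$. ∎

**Theorem 4.** *For every $N\ge0$ and $R>2^{10}$ there is a cycle instance such that, for every schedule and every round $k$ with $\rho_k\in[R,2^NR]$,*
$$c_k\ \ge\ c(\rho_k)\ >\ \gamma(N+40)\ >\ c^*.$$
*In particular, $C_N\ge C_N^{\rm hom}\ge\gamma(N+40)$ for every schedule.*

*Proof.* Apply Lemma 3 to $f=z/(1+z)$, for which $f+zf'=q_0W$ and $f(2z)=W$. The resulting measure has compact support in $(0,1)$. Its inequality is strict on a compact range, so Lemma 2 gives a cycle instance with $c(\rho)>\gamma(N+40)$ on $[R,2^NR]$. The spectral measure of this instance is supported in $(0,1)$.

For $\lambda<1$, the map $y_{k-1}\mapsto y_k$ in (2) is increasing, with fixed point $1/(1+\rho_k\lambda)$. These fixed points are at most $y_0$ and are nonincreasing in $k$. By induction, $y_k\ge1/(1+\rho_k\lambda)$. Since $Q(z,y)$ increases in $y$ for $y\ge1/(1+2z)$, Lemma 1 gives $c_k\ge c(\rho_k)$. ∎

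The instance does not depend on the schedule. The bound therefore also holds against a planner who knows the instance and raises the pressure adaptively.

## IV. Equilibria and Slow Schedules

We first treat equilibria, allowing general penalties and arbitrary positive weights. Call $h:[-1,1]\to[0,\infty)$ *admissible* if it is even, convex and $C^1$, and vanishes only at $0$. Agent $i$ chooses $x_i\in[0,1]$ to minimize $s_ih(x_i-x_i^+)+\rho\sum_jw_{ij}h(x_i-x_j)$. Put
$$I(\mathbf x)=\sum_is_ih(x_i-x_i^+),\qquad T(\mathbf x)=\sum_{\text{edges }ij}w_{ij}h(x_i-x_j),\qquad F(\rho)=\min_{[0,1]^n}(I+\rho T).$$
The total stress is $U_\rho=I+2\rho T$, and $c(\rho)$ now refers to the worst pure Nash equilibrium. The choice $h(t)=t^2$ gives the model of Section II.

**Lemma 5.** *The function $F$ is positive, concave and nondecreasing, and $\min U_\rho=F(2\rho)$. Every equilibrium $\mathbf x$ at pressure $\rho$ satisfies*
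$$F(\rho)+\rho F'_+(\rho)\le U_\rho(\mathbf x)\le F(\rho)+\rho F'_-(\rho).$$

*Proof.* The function $F$ is a minimum of nondecreasing affine functions, and $I$ and $T$ have no common zero. This gives the first sentence.

Agent $i$'s stress differs from $I+\rho T$ by terms that do not involve $x_i$. An equilibrium therefore satisfies the first-order conditions for this convex $C^1$ function on the cube, and so minimizes it. It follows that $F(\rho')\le F(\rho)+(\rho'-\rho)T(\mathbf x)$ for all $\rho'$, whence $F'_+(\rho)\le T(\mathbf x)\le F'_-(\rho)$. Finally, $U_\rho(\mathbf x)=F(\rho)+\rho T(\mathbf x)$. ∎

**Theorem 6.** *For every admissible $h$ there is a constant $b$ such that the following hold for all $N>1$ and $R>0$.*

*(a) Every instance has a pressure $\rho\in[R,2^NR]$ with $c(\rho)<\gamma(N)$.*

*(b) Some instance has $c(\rho)>\gamma(N+4b)$ for all $\rho\in[R,2^NR]$.*

*Hence the supremum over instances of $\inf_{[R,2^NR]}c$ is $c^*(1+\pi^2/(2N^2)+O_h(N^{-3}))$.*

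*Proof.* (a) Suppose that $c\ge\gamma(N)$ on the whole range. Put $p=\frac12\gamma(N)\ln2$ and $g(t)=2^tR\,F(2^tR)$. The function $g$ is positive and locally Lipschitz. By Lemma 5,
$$g'(t)\ge p\,g(t+1)\qquad\text{for almost every }t\in[0,N].$$
Take $\theta=\pi/N$ and $\psi(t)=-\operatorname{Im}e^{-\omega t}=e^{-t\theta\cot\theta}\sin\theta t$. By (3), $\psi'(t)=-p\,\psi(t-1)$. Also, $\psi$ vanishes at $0$ and $N$, is positive between them, and is negative on $(-1,0)$. Integrating by parts,
$$0\le\int_0^N\psi(t)\big(g'(t)-p\,g(t+1)\big)dt=p\int_0^1\psi(t-1)g(t)\,dt-p\int_N^{N+1}\psi(t-1)g(t)\,dt<0,$$
a contradiction.

(b) Let $f$ be the function $F$ for two adjacent agents with unit weights and innate opinions $0$ and $1$. Then $f(z)\le\min\{2h(\frac12),zh(1)\}$, so Lemma 3 provides $b$ and $\mu$. Put $F(\rho)=\int f(\rho\lambda)\,d\mu$. By monotone convergence, the right derivative may be taken under the integral. Thus
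$$F(\rho)+\rho F'_+(\rho)>\gamma(N+4b)\,F(2\rho)\qquad\text{on }[R,2^NR].\tag{8}$$

Approximate $\mu$ weakly by finitely supported measures $\mu_j$ on its support. For each atom $\lambda$ of mass $m$, take a copy of the two-agent instance with stubbornness $m$ and edge weight $m\lambda$. Connect the copies by edges of total weight at most $1/j$. The functions $F_j$ of these instances converge to $F$ locally uniformly.

If $r_j\to\rho$ and $\epsilon>0$, concavity gives $\liminf_j(F_j)'_+(r_j)\ge(F(\rho+\epsilon)-F(\rho))/\epsilon$. This lower limit is therefore at least $F'_+(\rho)$. By compactness, $F_j$ satisfies (8) for large $j$, and Lemma 5 gives (b). The expansion follows from (4). ∎

So the penalty affects the worst case at a single pressure, but not the first two terms of the sustained cost. To pass from equilibria to the dynamics (1), we need a tracking estimate that does not depend on the network.

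**Lemma 7.** *If a schedule has $\eta=\limsup_k(\rho_k-\rho_{k-1})<2$, then*
$$\limsup_{k\to\infty}\ \sup_{\text{instances}}\Big|\sqrt{c_k}-\sqrt{c(\rho_k)}\Big|\le\frac{2\sqrt2\,\eta}{2-\eta}.$$

*Proof.* Write $\Delta_k=\rho_k-\rho_{k-1}$, $\bar{\mathbf x}_k=\bar{\mathbf x}(\rho_k)$ and $\mathbf H_k=\mathbf S+\rho_k\mathbf L$. Let $\|\mathbf v\|_k^2=\mathbf v^T\mathbf H_k\mathbf v$ and
$$\epsilon_k=\|\mathbf x^{(k)}-\bar{\mathbf x}_k\|_k\big/\sqrt{F(\rho_k)}.$$
The function $\sqrt{U_\rho}$ is the Euclidean norm of an affine function of $\mathbf x$. The triangle inequality and $F(2\rho)\ge F(\rho)$ give $|\sqrt{c_k}-\sqrt{c(\rho_k)}|\le\sqrt2\,\epsilon_k$.

By (1), $\mathbf x^{(k)}-\bar{\mathbf x}_k=\mathbf B_k(\mathbf x^{(k-1)}-\bar{\mathbf x}_k)$, where
$$\mathbf B_k=\rho_k(\mathbf S+\rho_k\mathbf D)^{-1}\mathbf A=\mathbf I-(\mathbf S+\rho_k\mathbf D)^{-1}\mathbf H_k.$$
The first expression is nonnegative with row sums at most $\rho_k/(1+\rho_k)$. The second is self-adjoint for $\|\cdot\|_k$. Hence $\mathbf B_k$ has norm at most $\rho_k/(1+\rho_k)$ with respect to $\|\cdot\|_k$.

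The vector $\mathbf u=\bar{\mathbf x}_{k-1}-\bar{\mathbf x}_k$ satisfies $\mathbf H_k\mathbf u=\Delta_k\mathbf L\bar{\mathbf x}_{k-1}$. By Cauchy–Schwarz for the form $\mathbf L$,
$$\|\mathbf u\|_k^2=\Delta_k\,\mathbf u^T\mathbf L\bar{\mathbf x}_{k-1}\le\Delta_k\frac{\|\mathbf u\|_k}{\sqrt{\rho_k}}\sqrt{\frac{F(\rho_{k-1})}{\rho_{k-1}}}.$$
Also $\|\cdot\|_k\le\sqrt{\rho_k/\rho_{k-1}}\,\|\cdot\|_{k-1}$. Combining these bounds, for $k\ge2$,
$$\epsilon_k\le\frac{\rho_k}{1+\rho_k}\sqrt{\frac{\rho_k}{\rho_{k-1}}}\Big(\epsilon_{k-1}+\frac{\Delta_k}{\rho_k}\Big).$$
Initially $\|\mathbf x^+-\bar{\mathbf x}_1\|_1^2=\int z^2(1+z)^{-1}d\mu\le2\rho_1F(\rho_1)$, so $\epsilon_1\le\sqrt{2\rho_1}$. Neither bound depends on the instance.

Fix $\eta'\in(\eta,2)$. For large $k$ the recursion gives
$$\epsilon_k\le\Big(1-\frac{1-\eta'/2}{\rho_k}\Big)\epsilon_{k-1}+\frac{\eta'}{\rho_k}.$$
Since $\rho_k=O(k)$, we have $\sum1/\rho_k=\infty$. Therefore $\limsup_k\sup\epsilon_k\le2\eta'/(2-\eta')$. Let $\eta'\downarrow\eta$. ∎

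**Theorem 8.** *If a schedule has $\rho_k-\rho_{k-1}\to0$, then $\gamma(N+40)\le C_N\le\gamma(N)$ for all $N>1$. In particular,*
$$C_N=c^*\Big(1+\frac{\pi^2}{2N^2}+O(N^{-3})\Big)\qquad\text{and}\qquad C_\infty=c^*.$$

*Proof.* The lower bound is Theorem 4. Given an instance, Theorem 6(a) provides $\rho\in[\rho_K,2^N\rho_K]$ with $c(\rho)<\gamma(N)$. Let $k\ge K$ be the last round with $\rho_k\le\rho$.

The function $q_0W=1-(1+z)^{-2}$ increases and $W(z)/z$ decreases. Hence $c(\rho_k)\le(\rho/\rho_k)\,c(\rho)$. As $K\to\infty$, we have $\rho/\rho_k\le\rho_{k+1}/\rho_k\to1$ uniformly over instances. Lemma 7 with $\eta=0$ finishes the proof. ∎

By Theorem 4, no schedule has a smaller value of $C_\infty$, so slow schedules are optimal.

## V. Linear Schedules

Now let $\rho_k=\eta k$ with $\eta>0$. The agents can lag behind equilibrium by an amount that affects the ratio in all late rounds, so Lemma 5 no longer determines the cost.

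Put $a=1/\eta$. Let $X$ and $X'$ be independent random variables with
$$\Pr(X>x)=\Pr(X'>x)=(1-\eta x)^{1/\eta},\qquad0\le x\le a .$$
Define $Y(z)=\mathbb E\,e^{-zX}$ and $q(z)=Q(z,Y(z))$. We have $0\le1-Y(z)\le az$. Also $Y(z)=O(1/z)$, since the density of $X$ is bounded near $0$. Thus $q\ge1$ is continuous and tends to $1$ at both $0$ and $\infty$.

**Lemma 9.** *Let $\lambda\in(0,2]$ and $z=\eta k\lambda$. The solution of (2) is $y_k=\mathbb E(1-\eta\lambda X)^k$, and*
$$0\le1-y_k\le az,\qquad|y_k|\le Y(z)+\Gamma(1+a)(az)^{-a}.\tag{9}$$
*As $k\to\infty$, $Q(z,y_k)-q(z)\to0$ uniformly for bounded $z$. If $\eta<2$, the convergence is uniform over all $\lambda\in(0,2]$.*

*Proof.* The variable $B=\eta X$ has density $a(1-v)^{a-1}$ on $[0,1]$. Let $u_k=\mathbb E(1-\lambda B)^k$. Integrate the derivative of $-(1-v)^a(1-\lambda v)^k$ over $[0,1]$, using $\lambda(1-v)=(1-\lambda v)-(1-\lambda)$. The result is
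$$1=u_k+\eta k\big(u_k-(1-\lambda)u_{k-1}\big),$$
which is (2). Since $u_0=1$, we have $u_k=y_k$.

The first bound in (9) follows from $0\le1-x^k\le k(1-x)$ on $[-1,1]$. For the second, considering the sign of $1-\lambda B$ gives
$$|1-\lambda B|^k\le e^{-k\lambda B}+e^{-2k(1-B)}.$$
The first term has mean $Y(z)$. The second has mean at most $\Gamma(1+a)(2k)^{-a}$, and $az=k\lambda\le2k$.

On compact subsets of $(0,\infty)$, $y_k=\mathbb E(1-zX/k)^k$ converges uniformly to $Y(z)$. By (9), uniformly in $k$, the excess $Q(z,y_k)-1$ is $O(z)$ for $z\le1$ and $O(z^{-1}+z^{1-2a})$ for $z\ge1$. The last bound tends to $0$ as $z\to\infty$ when $\eta<2$. ∎

The next lemma shows that power laws are the worst spectral measures over long ranges. For a finite measure $\mu\ne0$ with compact support in $(0,\infty)$, and for $0<\alpha<1$, put
$$q_\mu(\rho)=\frac{\int q(z)W(z)\,d\mu}{\int W(z)\,d\mu},\qquad P(\alpha)=\frac{\int_0^\infty q(z)W(z)z^{-\alpha-1}dz}{\int_0^\infty W(z)z^{-\alpha-1}dz}.$$
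Let $P_N=\sup_\mu\min_{[R,2^NR]}q_\mu$. Rescaling $\lambda$ shows that this does not depend on $R$.

**Lemma 10.** $\lim_{N\to\infty}P_N=\sup_{0<\alpha<1}P(\alpha)$.

*Proof.* Take $d\mu=\lambda^{-\alpha-1}d\lambda$ on $[1/\tau,\tau]$ and let $\tau\to\infty$. Then $q_\mu\to P(\alpha)$ locally uniformly, so $P_N\ge P(\alpha)$ for every $N$.

For the upper bound, use the range $\rho=e^t$ with $|t|\le2\tau$. Integrate the numerator and denominator of $q_\mu$ against $e^{-t^2/(2\tau)}dt$. This shows that $\min q_\mu\le\sup_\lambda J_\tau(\lambda)$, where
$$J_\tau(\lambda)=\frac{\int_{-2\tau}^{2\tau}e^{-t^2/(2\tau)}\,q(\lambda e^t)W(\lambda e^t)\,dt}{\int_{-2\tau}^{2\tau}e^{-t^2/(2\tau)}\,W(\lambda e^t)\,dt}.$$
Write $\lambda=e^{-\alpha\tau}$ and $v=t-\alpha\tau$. Then $J_\tau(\lambda)$ is the mean of $q(e^v)$ under the probability measure $\nu$ with density proportional to
$$W(e^v)\,e^{-\alpha v-v^2/(2\tau)}\qquad\text{on }[-(2+\alpha)\tau,\,(2-\alpha)\tau].$$
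It suffices to consider sequences with $\tau\to\infty$ and $\alpha\to\alpha_\infty\in[-\infty,\infty]$.

If $0<\alpha_\infty<1$, dominated convergence gives $J_\tau\to P(\alpha_\infty)$.

If $\alpha_\infty\le0$, fix $l>0$. Move any point of the support in $[-l,l]$ a fixed distance to the right. For large $\tau$ it stays in the support, and since $W$ increases, the density is multiplied by at least $1-o(1)$. So any fixed number of disjoint translates of $[-l,l]$ each have mass at least $(1-o(1))\,\nu([-l,l])$. This forces $\nu([-l,l])\to0$. As $q$ is bounded and tends to $1$ at both ends, $J_\tau\to1\le\sup P$.

If $\alpha_\infty\ge1$, the same argument applies with moves to the left, because $W(z)/z$ decreases. ∎

**Theorem 11.** *For the schedule $\rho_k=\eta k$,*
$$C_\infty^{\rm hom}=\begin{cases}\displaystyle\max_{0\le\alpha\le1}\ \frac{1+\eta\alpha}{\Gamma(1+\alpha)}\ \mathbb E\Big[\Big(\frac{X+X'}2\Big)^{\alpha}\Big],&0<\eta<2,\\[3mm]1+\pi,&\eta=2,\\[1mm]\infty,&\eta>2.\end{cases}$$
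*Over all instances, $C_\infty$ is finite for $\eta<2$ and infinite for $\eta>2$.*

*Proof.* **The case $\eta<2$.** By Lemmas 1 and 9, $c_k=q_\mu(\rho_k)+o(1)$ uniformly over homogeneous instances. Both $\ln W$ and $\ln q$ are uniformly continuous in $\ln z$. The functions $q_\mu$ are therefore uniformly equicontinuous in $\ln\rho$. Since $\rho_{k+1}/\rho_k\to1$, we get $C_N^{\rm hom}\le P_N$.

Conversely, take any $\mu$ for the range $[1,2^N]$ and rescale it by $\lambda\mapsto\lambda/\rho_K$. For large $K$ its support lies in $(0,1)$, and Lemma 2 approximates it by cycles. Hence $C_N^{\rm hom}=P_N$.

It remains to compute $P(\alpha)$. The tail $\Pr(X>x)$ equals $1-\eta x$ times the density of $X$. Taking Laplace transforms gives $1-Y=z(Y+\eta Y')$. Put $\Psi=1-Y^2=\mathbb E(1-e^{-z(X+X')})$. Then
$$qW=(1-Y)^2+2zY^2=\Psi+\eta z\Psi'.$$
Integrating by parts,
$$\int_0^\infty qW\,z^{-\alpha-1}dz=(1+\eta\alpha)\int_0^\infty\Psi\,z^{-\alpha-1}dz=(1+\eta\alpha)\frac{\Gamma(1-\alpha)}{\alpha}\,\mathbb E\big[(X+X')^\alpha\big].$$
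The denominator of $P(\alpha)$ is $2^\alpha\Gamma(\alpha)\Gamma(1-\alpha)$. The quotient is the stated expression, which is continuous on $[0,1]$, and Lemma 10 applies. Finiteness over all instances follows from Lemma 7 and $c(\rho)\le9/8$.

**Lower bounds for $\eta\ge2$.** Take any homogeneous bipartite network, such as a single edge. Let $\mathbf x^+$ be the indicator of one side, so that $\mu$ is concentrated at $\lambda=2$. In $y_k=\mathbb E(1-2B)^k$, the event $B\le\frac12$ contributes $O(1/k)$. Its complement contributes
$$(-1)^ka\int_0^{1/2}v^{a-1}(1-2v)^kdv=(-1)^k\,\Gamma(1+a)(2k)^{-a}(1+o(1)).$$
Therefore
$$c_k=Q(2\eta k,y_k)=1+(1+o(1))\,2\eta\,\Gamma(1+a)^2(2k)^{1-2/\eta}.\tag{10}$$
This tends to $1+\pi$ if $\eta=2$ and to infinity if $\eta>2$.

**Upper bound for $\eta=2$.** Here (9) reads $|y_k|\le\sqrt{\pi/(2z)}+O(1/z)$. So $Q(z,y_k)\le1+\pi+O(z^{-1/2})$ for $z\ge1$, uniformly in $k$. For bounded $z$, Lemma 9 lets us replace $Q(z,y_k)$ by $q(z)$.

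Since $1-2x\le\Pr(X>x)\le e^{-x}$, we have $1/(1+z)\le Y\le2(1-e^{-z/2})/z$. Hence
$$0\le(1+2z)Y-1\le2zY\le4(1-e^{-z/2})\le2\sqrt z,$$
where the last step is Cauchy–Schwarz applied to $\int_0^{z/2}e^{-t}dt$. Thus $q\le3<1+\pi$. It follows that $\limsup_k\sup_\lambda Q(z,y_k)\le1+\pi$, and Lemma 1 completes the proof. ∎

At $\eta=1$ the variable $X$ is uniform, and the formula becomes
$$\max_{0\le\alpha\le1}\frac{4-2^{1-\alpha}}{(2+\alpha)\Gamma(1+\alpha)}\ \ge\ \frac{4(4-\sqrt2)}{5\sqrt\pi}\ >\ 1.167 .$$
Under this schedule, the trajectory can stay above the equilibrium bound $9/8$ for arbitrarily many doublings.

In the example behind (10), $y_k\to0$, so the opinions do converge to the optimal consensus. Optimality of the limit therefore does not make the ratio tend to 1 along the trajectory, even on a fixed network.

## VI. The Number of Agents

The networks in Theorem 4 grow with $N$. For quadratic penalties at equilibrium, some growth is necessary, whatever the weights.

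**Theorem 12.** *Every instance of Section II with $n$ agents satisfies $\int_{\mathbb R}\log_2c(2^t)\,dt\le n-1$. For each $n\ge2$ the constant $n-1$ is best possible.*

*Proof.* Since $q_0\ge1$, we have $c(\rho)\le\max_jq_0(\rho\lambda_j)\le\prod_{j\ge1}q_0(\rho\lambda_j)$. With $\phi(t)=\log_2(1+2^t)$,
$$\log_2q_0(2^t)=\phi(t+1)-2\phi(t)+\phi(t-1).$$
This integrates to $\phi'(\infty)-\phi'(-\infty)=1$, which proves the bound.

For sharpness, take a path with $s_i=2$ and edge weights $\epsilon,\epsilon^2,\dots,\epsilon^{n-1}$. Its incidence vectors are linearly independent. By the min-max principle, the nonzero eigenvalues can be indexed so that $\lambda_j=\Theta(\epsilon^j)$ as $\epsilon\to0$. Choose $\mathbf x^+$ so that $\mu(\{\lambda_j\})$ is proportional to $\lambda_j^{-1/2}$.

Let $\rho=z/\lambda_j$, with $z$ in a fixed compact subset of $(0,\infty)$. The weight $\mu(\{\lambda_i\})W(\rho\lambda_i)$ of mode $i$ is $O(\epsilon^{|i-j|/2})$ times that of mode $j$. So $c(z/\lambda_j)\to q_0(z)$ uniformly on this set. The $n-1$ ranges of pressure are eventually disjoint, and $\log_2c\ge0$ everywhere. Let $\epsilon\to0$ and then enlarge the compact set. ∎

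In particular, keeping $c(\rho)\ge c^*$ for $N$ doublings requires more than $0.086N$ agents.

## VII. Conclusion

The limiting efficiency found in [6] cannot be made uniform over networks. For every nondecreasing schedule and every $N$, some cycle keeps the cost of anarchy above $2/(e\ln2)$ for $N$ doublings of the pressure. Slow schedules attain this barrier, with a relative correction of $\pi^2/(2N^2)$ to leading order. For linear schedules the sustained cost is finite below slope 2 and infinite above it.

For linear schedules we have the exact value only when stubbornness equals degree, and it would be useful to know whether unequal ratios $s_i/d_i$ can raise it. The dynamics under non-quadratic penalties also remain open. So do directed networks, where the potential used in Lemma 5 need not exist.
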